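# The Critical Mass of a Law with $D$ Constants is $D+1$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

An *inductive inference machine* (IIM), in the sense of [11] and [3], reads the values of a recursive function and conjectures programs for it. It succeeds if its conjectures settle on a correct program, and a team of IIMs succeeds if one of its members does. Smith [18] proved that $n+1$ machines can identify classes of functions which $n$ machines cannot. He called this a critical mass principle and interpreted it as a statement about empirical science. The classes in his proof, however, consist of functions which list programs for themselves among their values. This leaves open whether anything that a scientist might measure needs a team, and what property of a phenomenon determines the size of the team.

We answer both questions. Consider a law with unknown real constants, each computable in polynomial time, and record its value at time $n$ to $n$ decimal places. We prove that *for every continuous semialgebraic law with $D$ independent constants, the least number of machines which identify the possible records is exactly $D+1$* (Theorem 4.6). The same holds at fixed precision when different constants give diverging predictions. With a larger complexity class of constants, it extends to nonoscillating laws such as sums of exponentials (Theorem 4.4).

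The optimal team has one member for each transcendence degree that the constants may have. Its members thus differ in how many exact relations they believe to hold among the constants, and no machine can do the work of two of them. A form of the theorem holds even for arbitrary real constants and noncomputable scientists (Theorem 4.7).

The method also yields exact tradeoffs with accuracy. The heights $\lfloor x_0+vn-gn^2/2\rfloor$ of a falling body need four machines. Three are needed if the final program may make one error, and two if it may make two errors, or any finite number (Theorem 5.2). Smith's basic separation theorem is witnessed by tuples of digitized straight lines (Theorem 6.1).

The abstract comparison of team criteria was continued by Daley [7] and Pitt [16]. The concern that separations in this subject rest on coding tricks led to the study of robust learning [10]. The team hierarchy holds robustly [12], but its witnesses are constructed for that purpose. A natural class which one machine identifies is analyzed in [19]. Team hierarchies are also known for inferring the set of subsequences of a language [9], and for learning languages from positive data, where missing information supplies simple examples [5]. We know of no earlier class of total functions from ordinary mathematics with a finite critical mass greater than one.

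Several of our ingredients have precedents. The difficulty of passing from approximations to digits goes back to Turing [20]. Ziegler [23] determined how much discrete advice, such as the rank of a matrix, makes various problems of linear algebra computable; his results are the closest in spirit to ours. Lemma 3.1 is a geometric form of a familiar argument about computable real fields (cf. [15]). The markers of Lemma 4.3, and the two ways in which they require attention, are adapted from Smith's Theorem 5.1. Our markers must all be moved by perturbing finitely many real constants, and quickly enough to keep those constants computable in polynomial time.

## 2. Background and Notation

Integers are coded as natural numbers in a fixed way. We write $f|\ell$ for the sequence $f(0),\dots,f(\ell-1)$, and $M(\sigma)$ for the latest conjecture of $M$ on $\sigma$, or a blank if there is none. As usual, we may draw our IIMs from an effective list of total machines. The $h$th of the $k$ *plies* of $f$ is the function $n\mapsto f(kn+h)$, where $0\le h<k$.

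**DEFINITION 2.1.** Let $a\in\mathbb N\cup\{*\}$. A program is *$a$-correct* for $f$ if it is wrong or undefined on at most $a$ arguments (finitely many, if $a=*$). $M$ *$EX^a$-identifies* $f$ if $M(f|\ell)$ converges to an $a$-correct program. $M$ *$BC^a$-identifies* $f$ if $M(f|\ell)$ is $a$-correct for all large $\ell$. The superscript $0$ is omitted.

**DEFINITION 2.2.** For a criterion $I$, $S\in C(n,I)$ means that there are $n$ IIMs such that each member of $S$ is $I$-identified by one of them. The *critical mass* $\mathrm{cm}_I(S)$ is the least such $n$.

**THEOREM 2.1** [18]. *For $a,b\in\mathbb N$ and $m,n\ge1$, $C(m,EX^b)\subseteq C(n,EX^a)$ iff $n\ge m(1+\lfloor b/(a+1)\rfloor)$.*

**THEOREM 2.2** [16]. *If a probabilistic IIM $EX$-identifies each member of $S$ with probability at least $p>1/(n+1)$, then $S\in C(n,EX)$.*

Our teams use the following form of identification by enumeration [11]. Suppose we have an effective list of *descriptions*, each making claims about the input function. Suppose also that the false descriptions can be enumerated from the input. Then an IIM can find the first true description in the limit, if there is one.

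**DEFINITION 2.3.** A set $K$ of reals is *enumerable* if it is the range of a uniformly computable sequence. A position in that sequence is a *name*. $\mathbb P$ is the set of reals which can be approximated within $2^{-T}$ in time polynomial in $T$.

$\mathbb P$ is a real closed field [13]. It is enumerable: list the clocked machines, and freeze a sequence of approximations if it violates the Cauchy condition. Some restriction such as enumerability is needed, since the digits of a computable real can spell out any recursive set.

Fix an o-minimal expansion $\mathfrak R$ of the ordered field of reals with a decidable theory. *Definable* means definable in $\mathfrak R$ without parameters. In the main case $\mathfrak R$ is the field itself, and the definable sets are the semialgebraic sets over $\mathbb Q$. The field with exponentiation is o-minimal [22], and it is another possible choice if Schanuel's conjecture holds [14]. All *boxes* are bounded and have rational corners.

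We use the following standard facts [2, 8].

* Definable sets decompose into finitely many definable cells, on which a given definable function may be assumed $C^r$. A coordinate projection maps a cell of dimension $D$ homeomorphically onto an open subset of $\mathbb R^D$. Dimension can be computed from a defining formula.
* If $A$ is definable and nonempty, then $\dim(\overline A-A)<\dim A$.
* Every definable equivalence relation has a definable map selecting a representative of each class.
* A semialgebraic function of $s$ is eventually zero or asymptotic to $cs^q$ as $s\to\infty$, with $c\neq0$ and $q$ rational.

We also need a complexity bound for the real field [2, 6]. Fix the number of variables, and write polynomials densely with binary integer coefficients. Then sentences can be decided in polynomial time. From a formula defining a single real, one can compute in polynomial time an integer polynomial and an isolating interval for it, and hence its integer part and its first $T$ bits.

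**DEFINITION 2.4.** The *rank* $\mathrm{rk}(\theta)$ of $\theta\in\mathbb R^m$ is the least dimension of a definable set containing $\theta$.

For the real field, this is the transcendence degree of $\mathbb Q(\theta)$.

**DEFINITION 2.5.** A *law* is a continuous function $F:\Theta\times[0,\infty)\to\mathbb R$, with $\Theta\subseteq\mathbb R^m$ nonempty and definable, such that

(i) for $n\in\mathbb N$, the function $F(\cdot,n)$ is definable by a formula computable from $n$, and

(ii) $F$ is definable in some o-minimal expansion of $\mathfrak R$, which need not be decidable.

The law is *divergent* if $|F(\theta,t)-F(\theta',t)|\to\infty$ as $t\to\infty$ whenever $\theta\ne\theta'$. It is *algebraic of base $b$* if $F(\theta,t)=b^tG(\theta,t)$, where $b\geq1$ is an integer and $G$ is semialgebraic over $\mathbb Q$. For algebraic laws we take $\mathfrak R$ to be the real field.

Clause (ii) excludes oscillation. Base $1$ describes an instrument of fixed precision, and base $10$ one which gains a decimal place with each measurement.

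**DEFINITION 2.6.** A *model* is a tuple of laws $F_0,\dots,F_{k-1}$ on a common $\Theta$. Its *readings* and its *record* at $\theta$ are
$$Y_{kn+h}(\theta)=F_h(\theta,n),\qquad f_\theta(x)=\lfloor Y_x(\theta)\rfloor .$$
The argument $x=kn+h$ has *time* $n$. It is a *tie* of $\theta$ if $Y_x(\theta)$ is an integer. The point $\theta$ *fits* $f$ if $f(x)\le Y_x(\theta)\le f(x)+1$ for all $x$. We put $S_K=\{f_\theta\mid\theta\in\Theta\cap K^m\}$.

A model is a *system* if $\Theta=\Theta_0\times\dots\times\Theta_{k-1}$ and each $F_h$ depends only on the factor $\Theta_h$. The system is *divergent* if each $F_h$ is divergent on $\Theta_h$. Its *dimension* is $\dim\Theta$. A single law is a system with $k=1$.

## 3. One Machine for Each Rank

In this section we show that knowing the rank of the constants is enough for identification. The obstacle is that approximations to $\theta$ do not determine $f_\theta(x)$ at a tie.

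For a compact definable $X\subseteq\Theta$, let $P_{X,\theta}$ be the following procedure. On input $x$, search for an open box $B\ni\theta$ and an integer $y$ such that $y\le Y_x<y+1$ throughout $B\cap X$, and output $y$. The condition on $B\cap X$ is decidable, and $\theta$ is used only through approximations.

**LEMMA 3.1.** *Let $\theta\in\Theta$ have rank $r$. There is a compact definable $X\subseteq\Theta$ of dimension at most $r$ containing $\theta$. For every such $X$, $P_{X,\theta}$ computes $f_\theta$.*

*Proof.* Suppose $\theta\in A\subseteq Z$, where $A$ and $Z$ are definable and $\dim Z\le r$. Then $A$ is a neighborhood of $\theta$ in $Z$. Otherwise $\theta$ would belong to $\overline{Z-A}-(Z-A)$, a definable set of dimension less than $r$.

Choose a definable $V\subseteq\Theta$ of dimension $r$ containing $\theta$, and take $A=V$, $Z=\overline V$. For a small closed box $B$ around $\theta$, the set $X=B\cap\overline V$ is as required.

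Given any such $X$, take $Z=X$ and $A=\{\eta\in X\mid f_\eta(x)=f_\theta(x)\}$. This shows that the search on input $x$ ends. Its answer is correct because $\theta\in B\cap X$. ■

In particular, the record of a computable point is recursive.

The next theorem lets the law be unknown as well as its constants. Fix an effective list of models and an enumerable $K$. An *instance* is a model in the list together with a point of it with coordinates in $K$. The list is *separated* if any two instances whose readings differ by a bounded amount have equal readings at all but finitely many arguments. The *rank of a record* $f$ is the least rank of an instance whose readings stay within a bounded distance of $f$.

**THEOREM 3.2.** *For a separated list and each $r$, one IIM $EX$-identifies all records of rank $r$.*

*Proof.* A description consists of a model in the list, names for a tuple $\theta$ over $K$, a compact definable $X\subseteq\Theta$ of dimension at most $r$, and a finite sequence $\sigma$. Its program follows $\sigma$ on the domain of $\sigma$ and runs $P_{X,\theta}$ elsewhere. It claims that

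1. $\theta\in X$;
2. $f(x)\le Y_x(\theta)\le f(x)+1$ outside the domain of $\sigma$;
3. its program never converges to a value different from that of $f$.

Claim 1 fails iff some open box around $\theta$ misses $X$. Given claim 1, claim 2 fails at $x$ iff, for some open box $B\ni\theta$, $Y_x$ avoids $[f(x),f(x)+1]$ on $B\cap X$. A failure of claim 3 is found by simulation. Hence the false descriptions can be enumerated from $f$.

Let $f$ be a record of rank $r$. By separation, an instance witnessing this rank has the same readings as the instance generating $f$ from some point on. Lemma 3.1 therefore supplies a true description.

In any true description, claim 2 gives $\mathrm{rk}(\theta)\ge r$, and claim 1 gives $\mathrm{rk}(\theta)\le r$. Its program is then total by Lemma 3.1, and correct by claim 3. Our IIM converges to the program of the first true description. ■

**COROLLARY 3.3.** *For a divergent system of dimension $D$ and an enumerable $K$, each of the classes*
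$$S_K^r=\{f_\theta\mid\theta\in\Theta\cap K^m,\ \mathrm{rk}(\theta)=r\}$$
*is $EX$-identified by one IIM. Hence $\mathrm{cm}_{EX}(S_K)\le D+1$.*

*Proof.* Points whose readings differ by a bounded amount are equal. So the list consisting of this system is separated, and $f_\theta$ has rank $\mathrm{rk}(\theta)\le D$. ■

## 4. Dimension and Number of Machines

In this section we show that $D$ machines do not suffice. The constants which defeat them are the limit of a sequence of definable points. The first lemma controls the complexity of the limit, the second supplies directions in which to move, and the third is the diagonalization.

Consider a model on an open box $U$. An *arc at $p$ for ply $h$* is a continuous definable map $\gamma:[0,1]\to U$ with $\gamma(0)=p$ and the following property. There is a $t_0$ such that, for every $u>0$, the quantity $|F_h(\gamma(u),t)-F_h(p,t)|$ is nonzero for $t\ge t_0$ and tends to infinity with $t$.

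A *walk* is an algorithm which keeps a definable *current point* $p\in U$. The record and the ties of $p$ can be computed from its defining formula. From time to time the walk requests a *move*, by giving an arc $\gamma$ at $p$ for some ply $h$ and a *length* $\ell$. The current point is then replaced by a definable point $p'=\gamma(v)$, with $v>0$, such that:

**(M1)** For $x<\ell$, we have $|Y_x(p')-Y_x(p)|<1$. If such an $x$ is not a tie of $p$, then it is not a tie of $p'$, and $f_{p'}(x)=f_p(x)$.

**(M2)** The point $p'$ has a tie $x\ge\ell$ on ply $h$.

**LEMMA 4.1.** *The requests of any walk can be served effectively, so that the current points converge to a point $\theta\in U$ with these properties.*

(a) *For each $x$, eventually $f_p(x)=f_\theta(x)$.*

(b) *$\theta$ is computable, uniformly in the walk.*

(c) *If the laws are algebraic, the coordinates of $\theta$ are in $\mathbb P$.*

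*Proof.* We keep a closed box $B\subset U$ with $p$ in its interior, and we count the steps of the entire computation. On the $j$th request, first increase $\ell$ to at least $j$. Then shrink $B$ around $p$ until (M1) holds for every $p'\in B$. This is possible by continuity and effective by decidability.

Next make *attempts* until one succeeds. An attempt begun at step $T$ chooses a rational $u\in(0,1]$ and an integer $n$. It succeeds if

1. $\gamma([0,u])$ lies in the interior of $B$ and within $2^{-T}$ of $p$, and
2. $n\ge\ell$ and $|F_h(\gamma(u),n)-F_h(p,n)|\ge1$.

In that case let $y$ be the first integer strictly beyond $F_h(p,n)$ in the direction of $F_h(\gamma(u),n)$. There is a least $v$ with $F_h(\gamma(v),n)=y$, and $0<v\le u$. The attempt ends by making $\gamma(v)$ the current point. Both (M1) and (M2) hold.

For general laws we search for suitable $u$ and $n$. They exist by the definition of an arc, so the first attempt succeeds.

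For algebraic laws, we write $p$, $\gamma$ and $B$ as quantifier-free formulas in dense notation before any attempt is made. If $F_h=b^tG$, an attempt uses
$$u=2^{-T^2},\qquad n=\begin{cases}2^{T^3}&\text{if } b=1,\\ T^3&\text{if } b\ge2.\end{cases}$$

We check that, for a fixed request, these attempts succeed when $T$ is large. Below, $c$ is a large constant depending on the request. The function $\sup_{v\le u}|\gamma(v)-p|$ is semialgebraic and tends to $0$ with $u$. It is therefore at most $u^{1/c}$ for small $u$, which gives condition 1. For condition 2, put $\delta(u,t)=|G(\gamma(u),t)-G(p,t)|$.

*Case (1).* $b=1$. The least $t\geq 0$ from which $\delta(u,\cdot)$ remains at least $1$ is a finite semialgebraic function of $u>0$. For large $T$ it is at most $u^{-c}=2^{cT^2}<n$.

*Case (2).* $b\ge2$. The minimum of $\delta$ on $[1/s,1]\times[t_0,s]$ is a positive semialgebraic function of $s$, so it is at least $s^{-c}$ for large $s$. Taking $s=2^{T^2}$ gives $b^n\delta(u,n)\ge2^{T^3-cT^2}\ge1$ for large $T$.

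Thus every request is served. The attempts begun after step $T$ move the current point by at most $\sum_{T'>T}2^{-T'}=2^{-T}$ in all. Hence the limit $\theta$ exists, and it lies in every box $B$. To approximate it within $2^{1-T}$, run $T$ steps, finish any attempt in progress, and approximate the current point. This proves (b).

In the algebraic case, the formulas available at step $T$ have size $O(T)$, and $u$, $n$ and $b^n$ have $O(T^3)$ bits. An attempt solves a fixed number of first-order problems of polynomial size in a fixed number of variables. By the bound quoted in Section 2, its time is bounded by a polynomial in $T$ which does not depend on the request. The same is true of the final approximation. This proves (c).

Part (a) is trivial if there are finitely many moves, so suppose otherwise and fix $x$. If $x$ is not a tie at the $j$th request for some $j>x$, then the record at $x$ is constant on the box chosen for that request. This box contains $\theta$ and all later points. In the remaining case the values $Y_x(p)$ are eventually integers. They converge to $Y_x(\theta)$, and so are eventually equal to it. ■

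**DEFINITION 4.1.** A law $F$ on an open box $U\subseteq\mathbb R^D$ is *steerable beyond $N\in\mathbb N$* if the following holds. Given a definable $p\in U$, a number $j<D$, and integers $N=n_0<n_1<\dots<n_j$, one can effectively find two arcs at $p$ along which $F(\cdot,n_1),\dots,F(\cdot,n_j)$ are constant. For every $t>n_j$, the function $F(\cdot,t)$ strictly increases along one of them, the *rising* arc, and strictly decreases along the other, the *falling* arc.

Steerability is preserved when $U$ is shrunk or $N$ is increased.

**LEMMA 4.2.** *Let $F$ be a divergent law of dimension $D$. There are an open box $U\subseteq\mathbb R^D$ and a continuous definable injection $\psi:U\to\Theta$ such that $F(\psi(\cdot),t)$ is steerable beyond some $N$.*

*Proof.* Parametrize part of a $D$-dimensional cell of $\Theta$ by a box $U$, and again call the resulting law $F$. If $D=0$ there is nothing more to prove.

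Work in the structure of Definition 2.5(ii). In any cell decomposition of $U\times[0,\infty)$, the top cell over an open cell of $U$ contains a set $U'\times(N,\infty)$ with $U'$ an open box. So, after shrinking $U$ and choosing $N$, we may assume that $F$ is $C^{D+1}$ on $U\times(N,\infty)$. Put $g_\nu=\partial F/\partial\theta_\nu$, and let $W_j$ be the Wronskian of $g_1,\dots,g_j$ with respect to $t$. In the same way, we may assume that each of $W_1,\dots,W_D$ is identically zero or nowhere zero on $U\times(N,\infty)$.

Suppose some $W_j$ is identically zero, and take $j$ least. We claim that
$$g_j(\theta,t)=\sum_{\nu<j}c_\nu(\theta)\,g_\nu(\theta,t)\qquad(t>N)$$
with continuous $c_\nu$. For $j=1$ this says that $g_1=0$, which is the assumption. For $j>1$ and fixed $\theta$, the equation $W(g_1,\dots,g_{j-1},y)=0$ is a linear differential equation of order $j-1$ with nonvanishing leading coefficient. The functions $g_1,\dots,g_{j-1}$ form a fundamental system for it, and $g_j$ is a solution. Cramer's rule at a fixed $t$ gives the continuity of the coefficients.

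Now take an integral curve of the vector field $\partial/\partial\theta_j-\sum_{\nu<j}c_\nu\,\partial/\partial\theta_\nu$. The curve is not constant, but $F(\cdot,t)$ is constant along it for every $t>N$. This contradicts divergence.

So no $W_j$ vanishes anywhere. By Pólya's generalization of Rolle's theorem [17], a nontrivial linear combination of $g_1(\theta,\cdot),\dots,g_j(\theta,\cdot)$ then has fewer than $j$ zeros in $(N,\infty)$. Therefore
$$\Delta_j(\theta;t_1,\dots,t_j)=\det\big(g_\nu(\theta,t_\mu)\big)_{\mu,\nu\le j}$$
is nonzero whenever $N<t_1<\dots<t_j$. By connectedness its sign depends only on $j$. Put $\Delta_0=1$.

Given $p$ and $n_1,\dots,n_j$, consider the equations
$$F(\theta,n_\mu)=F(p,n_\mu)\quad(1\le\mu\le j),\qquad \theta_\nu=p_\nu\quad(\nu>j+1).$$
By the implicit function theorem, they define near $p$ a $C^1$ curve parametrized by $\theta_{j+1}$. The derivative of $F(\cdot,t)$ along this curve is
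$$\Delta_{j+1}(\theta;n_1,\dots,n_j,t)\,/\,\Delta_j(\theta;n_1,\dots,n_j),$$
which has the same nonzero sign for all $t>n_j$. Short pieces of the curve on the two sides of $p$ are therefore rising and falling. They are arcs because $F$ is divergent.

To find them, search for an open box in $U$ around $p$ and an interval around $p_{j+1}$ over which the solutions in the box form the graph of a continuous function. This condition is first-order. Evaluation at $t=n_j+1$ tells which side rises. ■

Now consider a system of $k$ laws on boxes of dimensions $D_0,\dots,D_{k-1}$, all steerable beyond $N$. Let $D=\sum D_h$. Call ply $h$ *saturating* if every point with at least $D_h$ ties on it at times greater than $N$ has infinitely many ties on it.

A *plan* is a sequence $h_1,\dots,h_D$ in which each $h<k$ occurs $D_h$ times, divided into consecutive nonempty *blocks*. A block is *$a$-heavy* if it has more than $a$ terms, or if it contains the last occurrence of a saturating ply. For $a=*$ only the second alternative counts.

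**LEMMA 4.3.** *Suppose there is a plan with $L$ blocks, all $a$-heavy. From any $L$ IIMs one can effectively find a walk such that none of them $EX^a$-identifies the record of its limit.*

*Proof.* The integer part of a continuous function on an open box is constant on some smaller box. We may therefore shrink the boxes so that the record at times $0,\dots,N$ does not depend on the point. Put $x_0=k(N+1)-1$, the last argument of time $N$.

The walk keeps *markers* $x_1<\dots<x_D$ above $x_0$, with $x_i$ on ply $h_i$. We say that $x_1,\dots,x_i$ are *in place* if, on each ply, those among them are the first ties of $p$ above $x_0$.

Suppose $x_1,\dots,x_{i-1}$ are in place. To *place $x_i$ above $\ell$*, first increase $\ell$ to exceed $x_{i-1}$. Let $n_1,\dots,n_j$ be the times of the earlier markers on ply $h_i$, so that $j<D_{h_i}$, and let $n_0=N$. Request a move of length $\ell$ along the corresponding rising or falling arc, leaving the constants of the other plies fixed. By (M1) and steerability:

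* A rising move leaves $f_p|\ell$ unchanged.
* A falling move changes $f_p|\ell$ exactly by subtracting $1$ at each tie of ply $h_i$ with time greater than $n_j$.
* After either move, those ties below $\ell$ are no longer ties, and no new tie below $\ell$ has appeared.

Let $x_i$ be the least tie on ply $h_i$ with $x_i\ge\ell$. It exists by (M2). Then $x_1,\dots,x_i$ are in place.

Each block *holds* one of the $L$ machines, and different blocks hold different machines. For block $\lambda$, let $e_\lambda$ be its least marker and let $\sigma_\lambda=f_p|e_\lambda$. The *watched set* $A_\lambda$ consists of the markers of the block and, if one of these is the last marker of its ply, all later ties on that ply. By heaviness, $A_\lambda$ has more than $a$ elements, and is infinite if $a=*$.

*Begin Walk.* Start at a rational point, place $x_1,\dots,x_D$ by rising moves, and distribute the machines among the blocks. Then execute stages $s=0,1,\dots$.

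*Stage $s$.* Block $\lambda$, holding $M$, *requires attention* if

(a) $M(f_p|\ell)\ne M(\sigma_\lambda)$ for some $\ell$ with $e_\lambda<\ell\le s$, or

(b) program $M(\sigma_\lambda)$ converges to $f_p(x)$ within $s$ steps on some $x\in A_\lambda$ with $x\le s$.

The least such block $\lambda$, if there is one, *acts* as follows.

1. Place the markers of blocks $\lambda,\dots,L$ again, in order, above $1+\max(s,x_D)$, where $x_D$ has its old value. If (a) holds, use only rising moves. Otherwise choose $x$ as in (b). Use a falling move for the first marker of block $\lambda$ on the ply of $x$, and rising moves for all other markers.
2. Among the machines not held by blocks $1,\dots,\lambda-1$, give block $\lambda$ the one following $M$ in the cyclic order of indices. Distribute the rest among the later blocks.

*End stage $s$.*

*End Walk.*

An action of block $\lambda$ preserves $\sigma_\lambda$ as an initial segment of the record. Indeed, the first tie lowered by the falling move, if there is such a move, is an old marker of that block. An action under (a) preserves the mind change that was found. An action under (b) makes $M(\sigma_\lambda)$ wrong at $x$. In both cases the new $e_\lambda$ exceeds $s$. The action leaves the machines, markers and watched sets of earlier blocks unchanged, since a ply whose last marker lies in an earlier block is not moved.

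Let $f$ be the record of the limit point. Let $j\le L$ be largest such that blocks $1,\dots,j$ act finitely often, and consider only stages after their last action. Let $M$ be one of the machines.

*Case (1).* $M$ is held by a block $\lambda\le j$. This block never requires attention again. By Lemma 4.1(a), $\sigma_\lambda$ is an initial segment of $f$, and a later mind change of $M$ on $f$ would eventually cause (a) to hold. So $M$ converges on $f$ to $M(\sigma_\lambda)$. If this is a program, it is wrong or undefined on every member of $A_\lambda$, since otherwise (b) would eventually hold. Hence $M$ does not $EX^a$-identify $f$.

*Case (2).* Otherwise. Block $j+1$ acts infinitely often and, by the cyclic rule, does so infinitely often while holding $M$. All subsequent actions preserve the record below its new least marker. Each of these actions therefore provides an initial segment $\sigma$ of $f$ such that either $M$ changes its mind on $f$ after $\sigma$, or $M(\sigma)$ is wrong about $f$ at an argument beyond $\sigma$. The lengths of these segments tend to infinity. So if $M$ converges on $f$ to a program, that program makes infinitely many errors. ■

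**THEOREM 4.4.** *For every divergent system of dimension $D$ there is an enumerable $K_0$ such that*
$$\mathrm{cm}_{EX}(S_K)=D+1$$
*for all enumerable $K\supseteq K_0$. If the laws are algebraic, one may take $K_0=\mathbb P$.*

*Proof.* The upper bound is Corollary 3.3. If $D=0$, we need only put the coordinates of one definable point of $\Theta$ into $K_0$.

Otherwise apply Lemma 4.2 to each law, and let $\psi$ be the product of the resulting maps. Take a plan with $D$ blocks of one term each. These blocks are $0$-heavy. For any $D$ machines, Lemmas 4.1 and 4.3 give a point $\eta$ such that none of the machines identifies $f_{\psi(\eta)}$.

The point $\eta$ is computable uniformly in the team. So is $\psi(\eta)$, because $\psi$ is continuous and definable in a decidable structure. Let $K_0$ consist of the coordinates of all the points $\psi(\eta)$.

For algebraic laws, $\eta$ has coordinates in $\mathbb P$. Those of $\psi(\eta)$ are algebraic over $\mathbb Q(\eta)$, so they also lie in the real closed field $\mathbb P$. ■

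For example, the decimal expansions of polynomial time reals, given by the law $10^t\theta$, have critical mass $2$. The law $\sum_{i=1}^{r}c_i\lambda_i^t$, with $c_i\neq0$ and $1<\lambda_1<\dots<\lambda_r$, has critical mass $2r+1$ for all sufficiently large enumerable $K$.

**COROLLARY 4.5.** *Let the system and $K$ be as in Theorem 4.4.*

(a) *For every nonempty $R\subseteq\{0,\dots,D\}$, $\mathrm{cm}_{EX}(\bigcup_{r\in R}S_K^r)=\mathrm{card}(R)$.*

(b) *The best probability of $EX$-identification that one probabilistic IIM can guarantee on $S_K$ is $1/(D+1)$.*

*Proof.* Corollary 3.3 gives the upper bound in (a). A smaller team, together with one machine for each rank outside $R$, would contradict Theorem 4.4. For (b), choosing a member of the optimal team at random achieves $1/(D+1)$, and Theorem 2.2 excludes more. ■

When the precision increases, the hypothesis of divergence can be dropped. Let $G:\Theta\times[0,\infty)\to\mathbb R$ be continuous and semialgebraic over $\mathbb Q$, with $\Theta\neq\emptyset$. Call $\theta$ and $\theta'$ equivalent if $G(\theta,t)=G(\theta',t)$ for all large $t$, and let $\pi$ be a definable map selecting representatives. The *number of independent constants* of $G$ is $\dim\pi(\Theta)$. It does not depend on $\pi$, since definable bijections preserve dimension.

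**THEOREM 4.6.** *Let $b\ge2$ be an integer, and let $K\supseteq\mathbb P$ be an enumerable real closed field, for instance $\mathbb P$.*

(a) *If $G$ has $D$ independent constants, then the class of functions $n\mapsto\lfloor b^nG(\theta,n)\rfloor$, for $\theta\in\Theta\cap K^m$, has critical mass $D+1$ for $EX$.*

(b) *The union of these classes, over all $G$ with at most $D$ independent constants, also has critical mass $D+1$.*

*Proof.* The algebraic laws of base $b$ can be listed effectively. A difference of two semialgebraic functions of $t$ is eventually zero, or eventually at least $t^{-c}$ in absolute value for some $c$. Hence the list is separated, and $b^tG$ is divergent on $\pi(\Theta)$.

Theorem 4.4, applied to this restriction, gives the lower bounds. Since $K$ is real closed, $\pi$ takes points over $K$ to points over $K$. Every record in question therefore has rank at most $D$, and Theorem 3.2 gives the upper bounds. ■

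Finally, we remove the assumptions that the constants and the learners are computable. A *prediction procedure for $\theta$* is an oracle program which computes $f_\theta$ from every sequence of rational points whose $T$th term is within $2^{-T}$ of $\theta$. A *scientist* is an arbitrary function from finite sequences to oracle programs. It *explains* $\theta$ if, on $f_\theta$, it converges to a prediction procedure for $\theta$.

**THEOREM 4.7.** *For a divergent system of dimension $D$, there are $D+1$ computable scientists who between them explain every $\theta\in\Theta$. No $D$ scientists do so, computable or not.*

*Proof.* Scientist $r$ finds the first compact definable $X\subseteq\Theta$ of dimension at most $r$ containing a point which fits the values seen so far. It outputs $P_{X,\theta}$, with the approximations to $\theta$ left to the oracle. By compactness, $X$ is never rejected iff it contains a point fitting all of $f_\theta$. By divergence, that point is $\theta$. Lemma 3.1 shows that scientist $\mathrm{rk}(\theta)$ succeeds.

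For the lower bound, run the walk of Theorem 4.4 with the $D$ scientists as oracles. At stage $s$ the current point is within $2^{-s}$ of the limit $\eta$. The map $\psi$ is effectively uniformly continuous on the first closed box of Lemma 4.1. So we can write down, as the stages proceed, longer and longer parts of an approximating sequence for $\theta=\psi(\eta)$. In condition (b), admit only computations which use the part already written. The two cases in the proof of Lemma 4.3 show that none of the scientists converges to a program computing $f_\theta$ from this sequence. ■

## 5. Tradeoffs between Anomalies and Machines for Polynomial Laws

In this section and the next, $K$ is any enumerable set containing $\mathbb P$. For a named point of a polynomial model, the *naive program* approximates each reading until it is seen to lie strictly between consecutive integers. It diverges at the ties and computes the record elsewhere.

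**THEOREM 5.1.** *Let $a\in\mathbb N$. Every divergent algebraic system of dimension $D$ satisfies*
$$1+\lfloor D/(a+1)\rfloor\le\mathrm{cm}_{EX^a}(S_K)\le D+1 .$$
*The lower bound is attained, for all $a$, by the law $\sqrt2\,t^{D+1}+\theta_Dt^D+\dots+\theta_1t$.*

*Proof.* By Theorems 2.1 and 4.4, $(a+1)\,\mathrm{cm}_{EX^a}(S_K)\ge D+1$. This is the lower bound, and the upper bound follows from Theorem 4.4.

The stated law has at most $D$ ties other than $0$, as otherwise interpolation would make $\sqrt2$ rational. An IIM can find in the limit a name for the unique point fitting its input. It outputs the naive program, patched at $0$. So one IIM $EX^D$-identifies $S_K$, and Theorem 2.1 gives equality. ■

Taking $D=a+1$ separates $EX^{a+1}$ from $EX^a$, so these laws witness the anomaly hierarchy of [4]. Theorem 6.2 will show that the upper bound is attained as well. We next find the exact tradeoff when all coefficients are unknown.

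**THEOREM 5.2.** *Consider the system of $k$ polynomials in $t$, of degrees at most $d_0,\dots,d_{k-1}\ge1$, whose constants are all of their coefficients. Let $d=\sum d_h$. Then*
$$\mathrm{cm}_{EX^a}(S_K)=k+1+\lfloor d/(a+1)\rfloor\quad(a\in\mathbb N),\qquad \mathrm{cm}_{EX^*}(S_K)=k+1 .$$

*Proof.* We begin with the lower bounds. Ply $h$ has dimension $d_h+1$. On any box it is steerable beyond $0$: add or subtract small multiples of
$$t^{\,d_h-j}(t-n_1)\cdots(t-n_j).$$
It is also saturating. A polynomial with $d_h+1$ ties has rational coefficients, so its ties recur periodically.

Choose a plan whose final $k$ terms are the last occurrences of the $k$ plies. From the first $d$ terms form $\lfloor d/(a+1)\rfloor$ blocks of size $a+1$, or no blocks if $a=*$. Divide the remaining terms into $k$ blocks, each ending in a last occurrence. All blocks are $a$-heavy, so Lemmas 4.3 and 4.1(c) give the lower bounds.

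For the upper bounds we may assume that $a$ is finite, since $a=d$ covers the case $a=*$. Call a ply *rational* if it is the record of a polynomial with rational coefficients. Let $q$ be the polynomial generating ply $h$.

If the nonconstant coefficients of $q$ are rational, with common denominator $Q$, round its constant term down to a multiple of $1/Q$. The record is unchanged, so the ply is rational.

Otherwise the fractional parts of the $q(n)$ are dense in $[0,1]$, by Weyl's theorem [21]. A polynomial fitting the ply differs from $q$ by a constant, and density forces the constant to be $0$. Thus $q$ is the only polynomial which fits, and the ply is not rational. Moreover, $q$ has at most $d_h$ ties.

A description gives, for each ply $h$, one of the following:

1. a rational polynomial, claimed to have this ply as its record;
2. a named polynomial over $K$, claimed to fit the ply, and a set $E_h$ of at most $d_h$ times at which it is claimed to equal the recorded value.

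False descriptions can be enumerated from the input. The program of a description evaluates the plies of type 1 exactly. On a ply of type 2 it runs the naive program, patched on $E_h$.

Let $\rho$ be the number of plies of type 1. Let $w$ be the sum of $d_h$ over those plies and of $\mathrm{card}(E_h)$ over the others. The *score* of the description is $\rho+\lfloor w/(a+1)\rfloor$, which lies between $0$ and $k+\lfloor d/(a+1)\rfloor$. Machine $j$ outputs, in the limit, the program of the first true description of score $j$.

There is a true description which gives type 1 to every rational ply and lists all ties of the other plies. Let its parameters be $\rho^*$ and $w^*$, and let $j$ be its score. Every true description has $\rho\le\rho^*$ and $w\le w^*$. The description found by machine $j$ therefore has $\rho=\rho^*$ and $\lfloor w/(a+1)\rfloor=\lfloor w^*/(a+1)\rfloor$. Its plies of type 1 are exactly the rational ones, and its program fails only at the $w^*-w\le a$ unlisted ties. ■

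The falling body of Section 1 is the case $k=1$, $d=2$.

## 6. $EX$ and $BC$ Teams for Straight Lines

Smith's Theorem 3.1 states that $C(k+1,EX)$ is not contained in $\bigcup_{a\in\mathbb N}C(k,BC^a)$. His Theorem 3.8 states that some class identified by one $BC$ machine defeats every finite $EX^*$ team. In this section we show that straight lines witness both results.

The *digitization* of the line $y=\alpha z+\beta$ is the function $z\mapsto\lfloor\alpha z+\beta\rfloor$ on $\mathbb Z$. Let $\mathcal L_k$ be the class of $k$-tuples of digitizations of lines over $K$. Formally, it is the class $S_K$ of the algebraic model with the $2k$ plies $\pm\alpha_it+\beta_i$, for $1\le i\le k$.

**THEOREM 6.1.** $\mathcal L_k\in C(k+1,EX)-\bigcup_{a\in\mathbb N}C(k,BC^a)$.

*Proof.* Let $g$ be the digitization of a line $\Lambda$. Every line fitting $g$ has the slope of $\Lambda$. If this slope is irrational then, as in Theorem 5.2, only $\Lambda$ fits. Call $\Lambda$ *free* if it has irrational slope and contains no lattice point.

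A description gives, for each of the $k$ digitizations $g$, either a named line or an *anchor*. The named line is claimed to fit $g$. An anchor consists of a named slope $\alpha$ and an integer $z_0$, and it claims that the line $g(z_0)+\alpha(z-z_0)$ fits $g$. False descriptions can be enumerated from the input.

A true anchor exists iff $\Lambda$ is not free. For irrational slope this follows from uniqueness. For rational slope, choose $z_0$ to minimize the fractional part of $\Lambda(z_0)$.

The line of a true anchor lies on or below $\Lambda$ and on or above $g$, so its digitization is $g$. Consequently
$$g(z_0+n)+g(z_0-n)=2g(z_0)\iff n\alpha\in\mathbb Z .$$
Given a true anchor, a machine can use the naive program, patched at $z_0$, until it sees this equation hold for some $n\ge1$. It then knows the rational number $\alpha$ and switches to an exact program. Its final program is correct in either event.

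For $0\le j\le k$, machine $j$ finds the first true description with exactly $j$ anchors. It treats the anchors as above and uses naive programs for the other lines. If $j$ is the number of lines which are not free, the lines without anchors are exactly the free ones, and machine $j$ succeeds.

Now fix $a\in\mathbb N$ and $k$ machines. We define a walk in which all the lines are rational and contain lattice points. Each line then contains infinitely many lattice points with positive abscissa. Write $f[\ell]$ for $f|2k\ell$, the part of the record with abscissae $|z|<\ell$.

*Begin Walk.* Start with all lines equal to $y=0$. Give line $i$ one of the machines and a number $\ell_i=1$.

*Stage $s$.* Line $i$, holding $M$, requires attention if there is an $\ell$ with $\ell_i\le\ell\le s$ such that program $M(f_p[\ell])$ converges correctly, within $s$ steps, at $a+1$ lattice points of line $i$ with abscissae in $[\ell,s]$. The least such line, if there is one, acts as follows.

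1. Request a move of length $2k(s+1)$ along the arc which adds $u\varepsilon(\ell-\tfrac12-z)$ to line $i$. Here $\varepsilon>0$ is rational and small enough to keep the arc in the box.
2. Set $\ell_i,\dots,\ell_k$ to $s+1$, and reassign the machines by the cyclic rule of Lemma 4.3.

*End stage $s$.*

*End Walk.*

By (M1), the move preserves $f_p[\ell]$ and lowers the record at the $a+1$ lattice points. By (M2), the new line contains a lattice point. This forces the value of $u$ to be rational, so the new line is rational. Let $f$ be the record of the limit. By Lemma 4.1(c), $f\in\mathcal L_k$.

Let $j$ be largest such that lines $1,\dots,j$ act finitely often.

*Case (1).* $M$ is eventually held by a line $i\le j$. That line is eventually fixed. If $M(f[\ell])$ were $a$-correct for some $\ell$ at least the final value of $\ell_i$, the line would require attention at all large stages. This contradicts the choice of $j$.

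*Case (2).* Otherwise. Line $j+1$ acts infinitely often while holding $M$. Once the earlier lines have stopped acting, the segment $f_p[s+1]$ left by such an action at stage $s$ is permanent. So $M(f[\ell])$ has at least $a+1$ errors for infinitely many $\ell$.

In neither case does $M$ $BC^a$-identify $f$. ■

For $k=1$ this gives a geometric form of the non-union theorem of [1] and [3]. One machine identifies the free lines and another identifies the remaining lines, but no machine identifies all lines, even behaviorally.

The class $\mathcal L_k$ has $2k$ constants but critical mass $k+1$, whereas the right halves of the same lines have critical mass $2k+1$ by Theorem 5.2. Plies which share constants can thus lower the critical mass, by making ties visible in the record.

Let $\mathcal B_k$ be the class $S_K$ of the system $\alpha_0t,\dots,\alpha_{k-1}t$. Its members are $k$-tuples of Beatty sequences.

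**THEOREM 6.2.** *One IIM $BC$-identifies $\mathcal B_k$, but $\mathrm{cm}_{EX^a}(\mathcal B_k)=k+1$ for every $a\in\mathbb N\cup\{*\}$.*

*Proof.* The system is divergent, so $k+1$ machines suffice for $EX$. Each ply is steerable beyond $0$ and saturating. Lemmas 4.3 and 4.1(c), with $k$ blocks, show that $k$ machines do not suffice for $EX^*$.

The $BC$ machine finds in the limit names for the slopes which fit its input. For a ply $g$ with slope $\alpha$, let $r$ be the largest ratio $g(n)/n$, $n\geq1$, seen so far. Then $r\le\alpha$. On input $n$, the conjectured program refines rational bounds $\alpha^-\le\alpha\le\alpha^+$ until
$$\lfloor n\max(r,\alpha^-)\rfloor=\lfloor n\alpha^+\rfloor,$$
and outputs this value. Any output is correct. If $\alpha$ is irrational, the search always ends. If $\alpha$ is rational, then $r=\alpha$ once enough input has been read, and from then on the search always ends as well. ■

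The $BC$ machine is uniform in $k$. Hence the union of the $\mathcal B_k$, with $k$ prefixed to each record, is identified by one $BC$ machine and by no finite $EX^*$ team.

## 7. Conclusions

The critical mass principle was shown to govern the identification of ordinary quantitative laws. By Theorems 4.4 and 4.6, the number of machines required is the number of independent constants plus one. Corollary 4.5 shows that each transcendence degree accounts for one machine. Theorem 4.7 shows that the same number is required when the constants and the scientists need not be computable. Theorems 5.1 and 5.2 give exact tradeoffs with anomalies for polynomials, and Theorems 6.1 and 6.2 replace the self-describing witnesses of two of Smith's separations by straight lines.

Three questions remain open. The first is to determine the critical mass of oscillating laws, such as general linear recurrences. The second is to find the exact $EX^a$ tradeoff for every algebraic law, which appears to depend on counting integer points. The third is whether Theorem 4.4 holds, without Schanuel's conjecture, for all divergent laws definable with exponentiation.
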